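# How far two-step least weighted squares forgets its initial estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how far the two-step least weighted squares (2S-LWS) estimator of Čížek (2007) is independent of its initial estimate. We consider linear regression with $p$ parameters, normal errors, and bounded nondegenerate i.i.d. regressors. First, weights that tend to one at rate $n^{-\alpha}$ in root mean square guarantee asymptotic equivalence to least squares if $\alpha>1/4$. For every $\alpha<1/4$, we construct bounded weights that converge uniformly at this rate and make 2S-LWS equivalent to whichever $\sqrt n$-consistent estimator it starts from. Second, 2S-LWS with quantile weights is equivalent to least squares for all $n^\delta$-consistent initial estimators if and only if $\delta>1/2-1/p$. Otherwise, a suitable high breakdown-point initial estimator keeps it at a distance of exact order $n^{-(3+2p\delta)/(2p+2)}$ from least squares, and this exponent is the worst possible. Capping the weights restores equivalence for every $\delta>0$. Third, if a $\sqrt n$-consistent initial estimate differs from least squares at first order, even the capped estimator is pulled towards it by an explicit term of order $\sqrt{\log n}/n$.

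*Keywords:* asymptotic efficiency, initial estimator, least weighted squares

*JEL classification:* C13, C20, C21

## 1 Introduction

Robust regression estimates are often computed in two steps. A high breakdown-point fit comes first, and a second step should recover the precision that this fit lacks. Inference is simplest if the second step forgets the first one.

Reweighted least squares does not forget it. With a fixed cut-off, it converges no faster than its initial estimator (He and Portnoy, 1992), and its limit law involves that estimator (Welsh and Ronchetti, 2002). Gervini and Yohai (2002) obtained efficiency at normal errors by choosing the cut-off adaptively. For smooth one-step M-estimators, the initial estimate reappears in a term of order $1/n$ (Jurečková and Sen, 1990).

Čížek (2007; see also Čížek, 2008, 2011) proposed to attach adaptive weights to the ranks of residuals, using the least weighted squares criterion of Víšek (2002). The main advantage claimed for this two-step least weighted squares (2S-LWS) estimator is first-order independence of any initial estimator converging at a rate $n^{-\delta}$, $\delta>0$. Corollary 5.2 of Čížek (2007) states this for bounded weights that converge, uniformly on compact sets, at any rate $n^{-\alpha}$, $\alpha>0$. Its proof is given for step functions. The best simulation results in that paper belong to the quantile-weighted variant 2S-LWS-Q.

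We find the limits of this independence in the normal model with bounded nondegenerate regressors, where 2S-LWS is meant to be equivalent to least squares (LS).

(i) For general weights, the critical rate is $n^{-1/4}$. With slower weights, the second step can return the initial estimate up to a negligible error. Hence Corollary 5.2 is false in its stated generality.

(ii) For 2S-LWS-Q, the critical rate of the initial estimator is $n^{-1/2+1/p}$. With a slower start, 2S-LWS-Q can fail to be $\sqrt n$-consistent. We find the worst-case exponent and show that capping the weights removes the problem.

(iii) The capped estimator still depends on an inefficient $\sqrt n$-consistent start at order $\sqrt{\log n}/n$, and we compute this term.

To our knowledge, neither the thresholds nor the expansion have appeared before. The rate $n^{-1/4}$ is familiar from semiparametric estimation (Newey, 1994), where it controls a quadratic remainder. Here the cause is different: ordered residuals are rough functions of the parameter, so weights computed from them can identify the fit that produced them. Balancing such roughness against a quadratic drift is an idea we take from Kim and Pollard (1990).

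Section 2 defines the estimators. Sections 3 and 4 contain the first-order and second-order results, which are proved in the appendices.

## 2 Two-step least weighted squares

Consider the model
$$y_i=x_i^\top\beta^0+\varepsilon_i,\qquad i=1,\dots,n,$$
where $\beta^0\in\mathbb R^p$ and $p$ is fixed. Let $q_1(\beta)\le\dots\le q_n(\beta)$ be the ordered absolute values of the residuals $r_i(\beta)=y_i-x_i^\top\beta$. Given weights $w_i\ge0$, let $\hat\beta$ be any measurable global minimizer of
$$S(\beta)=\sum_{i=1}^n w_i\,q_i^2(\beta).$$
Constant weights give the LS estimator, which we denote by $\bar\beta$.

In 2S-LWS, the weights are computed from an initial estimate $b$, through its ordered residuals $e_i=q_i(b)$, and from a scale estimate $\hat\sigma$. We call $b$ *$n^\delta$-consistent* if $b-\beta^0=O_p(n^{-\delta})$.

Let $F_\chi$ be the $\chi^2_1$ distribution function, $t_i=(2i-1)/(2n)$, and $z_i=\{F_\chi^{-1}(t_i)\}^{1/2}$. The weights of 2S-LWS-Q and their capped version are
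$$w_i^Q=\hat\sigma^2z_i^2/e_i^2,\qquad w_i^C=\min\{w_i^Q,\bar w\},$$
where $\bar w\ge2$ is a constant. We treat zero residuals as Čížek (2007) does: if $i_*$ is the first rank with $e_{i_*}>0$, then $w_i^Q=\hat\sigma^2F_\chi^{-1}(i_*/n)/e_{i_*}^2$ for $i\le i_*$.

**Assumption A**

**A1** The pairs $(x_i,\varepsilon_i)$ are i.i.d., and $\varepsilon_i\sim N(0,\sigma^2)$ is independent of $x_i$.

**A2** The vector $x_i$ is bounded, and $P(|x_i^\top u|\le t)\le Ct$ for some $C$, all unit vectors $u$, and all $t>0$.

**A3** $\hat\sigma\to\sigma>0$ in probability.

Assumption A2 covers the location model, as well as an intercept combined with bounded regressors that have a bounded joint density. It implies that $Q=E(x_ix_i^\top)$ is nonsingular. The data thus satisfy the assumptions of Čížek (2007). By A1, $i_*\le p+1$ almost surely.

## 3 First-order dependence on the initial estimate

### 3.1 General weights

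We first ask how fast the weights must converge.

**Theorem 3.1** *Let Assumption A hold.*

*(i) Let $w_i\ge0$ be arbitrary random weights with $\{n^{-1}\sum_i(w_i-1)^2\}^{1/2}=O_p(n^{-\alpha})$, $\alpha>0$. If $\alpha>1/4$, then $\hat\beta-\bar\beta=o_p(n^{-1/2})$. If $\alpha\le1/4$, then $\hat\beta-\bar\beta=O_p(n^{-(1+2\alpha)/3+\eta})$ for every $\eta>0$.*

*(ii) Let $0<\alpha<1/4$ and $(1+2\alpha)/3<\delta\le1/2$. There are weights with values in $[1/2,3/2]$, depending on the data only through $e_1,\dots,e_n$ and $\hat\sigma$, such that for every $n^\delta$-consistent initial estimator*
$$\max_i|w_i-1|=o_p(n^{-\alpha})\qquad\text{and}\qquad\hat\beta-b=o_p(n^{-\delta}).$$

Part (ii) shows that neither the threshold $1/4$ nor the exponent $(1+2\alpha)/3$ can be improved. It applies to the usual initial estimators. For example, started from least trimmed squares with maximal breakdown point, the second step retains an efficiency of 7%, although its weights satisfy the conditions of Corollary 5.2 of Čížek (2007).

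The weights in (ii) are explicit. Take a smooth function $\omega\ge0$, supported in $[1,2]$ and not identically zero. Take a smooth kernel $K$, supported in $[-1,1]$, with $K(0)=1$ and $\int u^kK(u)\,du=0$ for $k=0,1,2$. Choose $0<\eta<\min\{\alpha,1/20\}$ so that $\alpha'=(3\delta-1)/2-2\eta>\alpha$. Put $h=n^{-\delta-2\eta}$, $\lambda=n^{1-2\delta+\eta}$, and
$$\varrho(u)=-\frac{\lambda\hat\sigma^2}{n}\,\omega\Big(\frac u{\hat\sigma}\Big)\sum_{l=1}^nK\Big(\frac{u-e_l}{\hat\sigma h}\Big),\qquad w_i=1+\frac{\varrho'(e_i)}{2e_i},\tag{1}$$
with $0/0=0$ and with $w_i$ truncated to $[1/2,3/2]$. The resulting criterion rewards a fit for reproducing the small random clusters among the initial residuals.

### 3.2 Quantile weights

The weights (1) were designed to fail. We now keep the original weights $w^Q$ and vary the initial estimator instead.

Let $(\tilde\beta,\tilde\sigma)$ be an equivariant pilot estimator with asymptotic breakdown point $1/2$, where $\tilde\beta$ is $\sqrt n$-consistent and $\tilde\sigma$ is consistent. An S-estimator will do (Rousseeuw and Yohai, 1984). Define
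$$b\in\arg\min_{\beta\in\mathcal E}q_{p+1}(\beta),\qquad\mathcal E=\Big\{\beta:\ \frac1n\sum_i\{x_i^\top(\beta-\tilde\beta)\}^2\le\tilde\sigma^2n^{-2\delta}\Big\}.\tag{2}$$
This local least-quantile estimator is $n^\delta$-consistent for $\delta\le1/2$, and its set of minimizers is equivariant. It inherits the breakdown point of the pilot, since $\mathcal E$ stays bounded as long as the pilot does and the uncontaminated regressors span $\mathbb R^p$.

**Theorem 3.2** *Let Assumption A hold, $0<\delta\le1/2$, and*
$$\gamma=\frac{3+2p\delta}{2p+2},$$
*so that $\gamma>1/2$ if and only if $\delta>1/2-1/p$.*

*(i) Use the weights $w^Q$ and any $n^\delta$-consistent initial estimator. If $\delta>1/2-1/p$, then $\hat\beta-\bar\beta=o_p(n^{-1/2})$. Otherwise, $\hat\beta-\bar\beta=O_p(n^{-\gamma+\eta})$ for every $\eta>0$.*

*(ii) Use the weights $w^Q$ and the initial estimator (2). If $\delta\le1/2-1/p$, then $n^\gamma\|\hat\beta-\bar\beta\|$ and its reciprocal are both bounded in probability.*

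*(iii) With the weights $w^C$ and any $n^\delta$-consistent initial estimator, $\hat\beta-\bar\beta=o_p(n^{-1/2})$.*

Thus an arbitrary polynomial rate suffices for 2S-LWS-Q only if $p\le2$, and cube-root consistency alone suffices only if $p\le5$. As $p$ grows, $\gamma$ decreases to $\delta$, so in the worst case the second step barely improves the initial rate.

Lemma 5.3 of Čížek (2007) offers $\delta>2/5$ as a sufficient rate. For $p\ge11$, our example can meet this condition and still destroy $\sqrt n$-consistency. That lemma controls the weights only on compact subsets of $(0,1)$, whereas here the damage is done by the single unbounded weight $w^Q_{p+1}$.

The exponent has a simple explanation. In a ball of radius $r$, the smallest value of $q_{p+1}$ is of order $n^{-1}(nr)^{-p}$. The estimator (2) attains this order with $r=n^{-\delta}$. A fit within distance $r$ of LS therefore pays about $n^{-2}(n^{-\delta}/r)^{2p}$ in the $(p+1)$st term of $S$. This balances the usual cost $nr^2$ at $r=n^{-\gamma}$.

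## 4 Second-order dependence on the initial estimate

The last result concerns ordinary weights and ordinary initial estimators. Define $\psi(v)=E\{x_1\operatorname{sign}(x_1^\top v)\}$ for $v\ne0$. By A2, $\psi$ is continuous and bounded away from zero, and it depends only on the direction of $v$.

**Theorem 4.1** *Let Assumption A hold. Let $b$ be $\sqrt n$-consistent, with $n^{1/2+\eta}\|b-\bar\beta\|\to\infty$ in probability for every $\eta>0$. Use either the weights $w^C$, or the weights $w^Q$ provided that $\max_iw_i^Q=O_p(n^{1/5})$. Then*
$$\hat\beta=\bar\beta+\sigma\frac{\sqrt{\log n}}{n}\Big\{Q^{-1}\psi(b-\bar\beta)+o_p(1)\Big\}.$$

The condition on $b$ holds whenever $\sqrt n(b-\bar\beta)$ has a limit law without an atom at zero. The leading difference between 2S-LWS and LS is then determined by the direction in which the initial estimate deviates from LS.

In the location model with the sample median as $b$, the capped estimator equals
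$$\bar y+\sigma\frac{\sqrt{\log n}}n\{\operatorname{sign}(b-\bar y)+o_p(1)\}.$$
For a translation-equivariant version, $\hat\beta-\bar y$ is independent of $\bar y$. Its mean squared error is therefore at least $\sigma^2/n+\{1-o(1)\}\sigma^2\log n/n^2$, which amounts to losing at least $\{1-o(1)\}\log n$ observations. By comparison, the deficiency of normal-scores procedures is of order $\log\log n$ (Albers et al., 1976).

## 5 Conclusion

Under Assumption A, the thresholds for first-order independence of the initial estimate are $\alpha=1/4$ for general weights and $\delta=1/2-1/p$ for 2S-LWS-Q. Capping the quantile weights removes the second restriction but leaves a term of order $\sqrt{\log n}/n$.

The boundary case $\alpha=1/4$ remains open, and our upper bounds are proved only for normal errors. Theorem 3.2(ii) concerns a constructed initial estimator. We do not claim that standard ones, such as least median of squares, cause the same failure.

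## A Auxiliary results

Throughout the proofs, $\beta^0=0$ and $\sigma=1$. We write
$$a_i=q_i(0),\qquad j=n-i+1,\qquad i_0=\lfloor n^{1/4}\rfloor,\qquad D(\beta)=\sum_i\{x_i^\top(\beta-\bar\beta)\}^2.$$
Thus $D(\beta)=\sum_ir_i^2(\beta)-\sum_ir_i^2(\bar\beta)$. With probability tending to one, $D(\beta)$ is of exact order $n\|\beta-\bar\beta\|^2$. The letters $C,c$ denote positive constants. Note that $|q_i(\beta)-q_i(\beta')|\le C\|\beta-\beta'\|$.

We write $X\prec Y$ if, for every $\eta>0$, with probability tending to one $|X|\le n^\eta Y$ holds simultaneously for all free indices and parameters. An event is *overwhelming* if the probability of its complement decays faster than every power of $n$. An example is $a_n\le\frac12\log n$.

A *net argument* is a union bound over a polynomially fine grid. It makes overwhelming bounds uniform over a bounded parameter set, up to an error $n^{-2}$, when Lipschitz constants are polynomial in $n$.

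We also use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1). If $N(A)$ counts the observations in a set $A$ from a fixed VC class, then for every $\eta>0$ it is overwhelming that
$$|N(A)-nP(A)|\le n^\eta\{\sqrt{nP(A)}+1\}\quad\text{for all }A.\tag{3}$$
All sets below are Boolean combinations of a bounded number of half-spaces.

**Lemma A.1** *Fix $c>0$. Uniformly in $\|\beta\|\le n^{-c}$, with $q_i=q_i(\beta)$:*

*(a) $q_i-a_i\prec(\|\beta\|/j)^{1/2}+\|\beta\|^2$, and hence $\sum_i(q_i-a_i)^2\prec\|\beta\|+n\|\beta\|^4$.*

*(b) $\sum_{i\le k}(q_i^2-a_i^2)\prec1+n\|\beta\|^2$ for all $k$.*

*(c) $q_i\prec i/n$. For $i>i_0$, we have $z_i^2/q_i^2=1+g_i+f_i$, where*
$$\max_i|g_i|+\sum_i|g_{i+1}-g_i|\prec\|\beta\|^2,\qquad\sum_if_i^2\prec n^{1/4}.$$
*With probability tending to one, all these ratios lie in $[1/2,3/2]$.*

*Proof:* Let $M_\beta$ and $m_\beta$ be the distribution function and density of $|r_1(\beta)|$. Write $M=M_0$, $m=m_0$, and $N_\beta(u)=\#\{l:|r_l(\beta)|\le u\}$. Since $M_\beta(u)=E\{\Phi(u+x^\top\beta)+\Phi(u-x^\top\beta)\}-1$, Taylor's formula gives, for $0\le u\le\log n$,
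$$M_\beta(u)-M(u)=O\{\|\beta\|^2(1+u)m(u)\},\qquad \frac{m_\beta(u)}{m(u)}=1+O\{\|\beta\|^2(1+u)^2\}.\tag{4}$$
The probability that $|r_1(\beta)|$ and $|\varepsilon_1|$ lie on opposite sides of $u$ is at most $C\|\beta\|m(u)$. By (3) and (4), it is therefore overwhelming that
$$|N_\beta(u)-N_0(u)|\le n^\eta\big[\{nm(u)\|\beta\|\}^{1/2}+nm(u)\|\beta\|^2+1\big].\tag{5}$$
Applying (3) to the sets $\{|r(\beta)|\le u\}$ and $\{|r(\beta)|<u\}$, and to their complements, also gives
$$nM_\beta(q_i)-i\prec\min(i,j)^{1/2}.\tag{6}$$

(a) We have $m(u)\le(1+u)\{1-M(u)\}$, so $nm(a_i)\prec j$ by (6). Hence (5) yields $|N_\beta(a_i)-i|\le n^\eta\kappa(j)$, where $\kappa(j)=(j\|\beta\|)^{1/2}+j\|\beta\|^2+1$. The hazard rate of $M$ is bounded below, so the representation of order statistics by exponential spacings gives $a_i-a_{i-1}\prec1/j$. Here $a_l=0$ for $l\le0$.

Let $k=\lceil3n^\eta\kappa(j)\rceil$ with $\eta<c/2$. If $k\le j/2$, the count bound implies $a_{i-k}\le q_i\le a_{i+k}$, so $q_i-a_i\prec k/j$. If $k>j/2$, then $j\le Cn^\eta$ and we use $|q_i-a_i|\le C\|\beta\|$. In both cases, $q_i-a_i\prec\kappa(j)/j$. Combining this with $|q_i-a_i|\le C\|\beta\|$ and $\min(\|\beta\|,1/j)\le(\|\beta\|/j)^{1/2}$ proves (a).

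(b) We use the identity
$$\sum_{i\le k}q_i^2=\max_{0\le u\le\log n}\Big[\sum_l\min\{r_l^2(\beta),u^2\}-(n-k)u^2\Big].$$
The variable $\min\{r_l^2(\beta),u^2\}-\min(\varepsilon_l^2,u^2)$ is $O(\|\beta\|\log n)$. Its mean is $O(\|\beta\|^2)$ by the symmetry and smoothness of the normal density. Hoeffding's inequality and a net argument give (b).

(c) The bound $q_i\prec i/n$ follows from (4), (6), and $q_n\le\log n$.

Let $G=M^{-1}\circ M_\beta$. By (4), $G'-1\prec\|\beta\|^2$ on $[0,\log n]$. As $G(0)=0$, we get $G(u)/u-1\prec\|\beta\|^2$ and $\{G(u)/u\}'\prec\|\beta\|^2/u$. For $i>i_0$, the $q_i$ increase and lie in $[1/n,\log n]$. Thus $g_i=\{G(q_i)/q_i\}^2-1$ has the stated size and variation.

Next, $(\log M^{-1})'(t)\le C/\{t(1-t)\}$. If $\min(i,j)>i_0$, then (6) gives $z_i/G(q_i)-1\prec\min(i,j)^{-1/2}$, and the same bound follows for $f_i$. If $j\le i_0$, both $z_i^2$ and $q_i^2$ lie between $\{3/2-o_p(1)\}\log n$ and $\{2+o_p(1)\}\log n$. These two facts prove the remaining claims. □

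**Lemma A.2** *Let $w_i=1+g_i+f_i$ be random, with $\max|g_i|+\sum|g_{i+1}-g_i|\prec n^{-\alpha_1}$ and $(n^{-1}\sum f_i^2)^{1/2}\prec n^{-\alpha}$. Put $\alpha_2=\min(\alpha,\alpha_1)>0$. Then, uniformly on $\mathbb R^p$,*
$$S(\beta)-\sum_ir_i^2(\beta)\prec n^{1-\alpha_2}(1+\|\beta\|^2).\tag{7}$$
*For each $c>0$, uniformly in $\|\beta\|\le n^{-c}$,*
$$S(\beta)-S(\bar\beta)-D(\beta)\prec n^{1/4-\alpha}\{1+D(\beta)\}^{1/4}+n^{-\alpha_2}\{1+D(\beta)\}.\tag{8}$$

*Proof:* Bound (7) follows from $\sum|w_i-1|\prec n^{1-\alpha_2}$ and $q_n^2(\beta)\prec1+\|\beta\|^2$.

Summation by parts and Lemma A.1(b) give $\sum g_i(q_i^2-a_i^2)\prec n^{-\alpha_1}(1+n\|\beta\|^2)$. The Cauchy–Schwarz inequality and Lemma A.1(a) give
$$\sum f_i(q_i^2-a_i^2)\prec n^{1/2-\alpha}(\|\beta\|^{1/2}+n^{1/2}\|\beta\|^2).$$
Apply both bounds at $\beta$ and at $\bar\beta$, and use $n\|\beta\|^2\prec1+D(\beta)$. □

## B Proofs of the first-order results

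*Proof of Theorem 3.1:* (i) Use Lemma A.2 with $g_i=0$. Since $S(\hat\beta)\le S(\bar\beta)$, bound (7) places $\hat\beta$ in a ball $\|\beta\|\le n^{-c}$ with probability tending to one. Then (8) gives $D(\hat\beta)=o_p(1)$ if $\alpha>1/4$, and $D(\hat\beta)\prec n^{(1-4\alpha)/3}$ otherwise.

(ii) Put $R=n^{-\delta+2\eta}$. The choice of $\eta$ ensures $h<R\le n^{-1/3}$ and $nh\ge n^{2/5}$. The stochastic bounds below are proved for deterministic $\|\beta\|,\|b\|\le R$ and $\hat\sigma=s\in[1/2,2]$. A net argument then permits random values.

*Size of the weights.* For $k\le2$ and $u\in[1/2,4]$, the variable $K^{(k)}\{(u-|r_l(b)|)/(sh)\}$ is bounded and has variance $O(h)$. Its mean is $O(h^4)$, because $K^{(k)}$ has three vanishing moments. By Bernstein's inequality, the sum over $l$ is $\prec\sqrt{nh}$. Hence
$$\sup|\varrho'|\prec\lambda/\sqrt{nh}=n^{-\alpha'},\qquad\sup|\varrho''|\prec\lambda/(h\sqrt{nh}).$$
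Since $\varrho$ vanishes on $[0,1/2]$, we obtain $\max|w_i-1|\prec n^{-\alpha'}$, and the truncation is inactive. Part (i) gives $\|\hat\beta\|\prec n^{-\delta+4\eta/3}$, so we may assume $\|\hat\beta\|\le R$.

*Removing the ranks.* Taylor's formula and $\varrho'(0)=0$ give
$$(w_i-1)(q_i^2-e_i^2)=\varrho(q_i)-\varrho(e_i)+O\{\sup|\varrho''|\,(q_i-e_i)^2\}.$$
By Lemma A.1(a), $\sum(q_i-e_i)^2\prec R$. The total remainder is thus $\prec\lambda n^{4\eta-1/5}$, which is $o_p(\lambda)$. Also $D(b)=O_p(n^{1-2\delta})=o_p(\lambda)$. Consequently,
$$S(\beta)-S(b)\ge\sum_k\varrho(|r_k(\beta)|)-\sum_k\varrho(|r_k(b)|)-o_p(\lambda).\tag{9}$$
Here $\sum_k\varrho(|r_k(\beta)|)=-(\lambda s^2/n)\sum_{k,l}H_{kl}$, where
$$H_{kl}=\omega\Big(\frac{|r_k(\beta)|}s\Big)K\Big(\frac{|r_k(\beta)|-|r_l(b)|}{sh}\Big).$$

*Off-diagonal terms.* Let $k\ne l$. Given either observation, $H_{kl}$ has mean $O(h^4)$ and second moment $O(h)$. Subtract both conditional means and add the overall mean. The sum of the centered terms is a martingale in $\max(k,l)$. By Rosenthal's inequality, its increments are $O(\sqrt{nh})$ in every $L^m$. By Burkholder's inequality, the sum is $O(n\sqrt h)$ in every $L^m$. Thus $\sum_{k\ne l}H_{kl}\prec n\sqrt h+n^2h^4$, which is $o_p(n)$.

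*Diagonal terms.* At $\beta=b$ and $s=\hat\sigma$, we have $n^{-1}\sum_kH_{kk}\to\omega_0=E\omega(|\varepsilon_1|)>0$.

Now let $\|\beta-b\|\ge n^{-\delta-\eta}$. If $H_{kk}\ne0$, then $|r_k(\beta)|\ge1/2$, so $r_k(\beta)$ and $r_k(b)$ have the same sign. It follows that
$$|x_k^\top(\beta-b)|\le2h\le2n^{-\eta}\|\beta-b\|.$$
By A2 and (3), this happens for only $o_p(n)$ indices, uniformly in $\beta$.

For all such $\beta$, (9) gives $S(\beta)-S(b)\ge\lambda\{\omega_0-o_p(1)\}$. Therefore $\|\hat\beta-b\|<n^{-\delta-\eta}$ with probability tending to one. □

Theorem 3.2 rests on a count of nearly exact fits.

**Lemma B.1** *Fix $k\ge1$. Let $\rho\le1$ and $0<s_1\le\dots\le s_k\le1$ be deterministic sequences with $n\rho\to\infty$. Put $\mu=(n\rho)^p\prod_ls_l$. Call $\beta$ admissible if $\|\beta-\bar\beta\|\le\rho$ and $nq_{p+l}(\beta)\le s_l$ for $l=1,\dots,k$.*

*(a) An admissible $\beta$ exists with probability at most $C\mu+o(1)$.*

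*(b) An admissible $\beta$ with $q_p(\beta)=0$ exists with probability at least $1-C/\mu-o(1)$.*

*Proof:* Let $X$ be the design matrix and let $\bar r_i$ be the LS residuals, so that $r_i(\bar\beta+v)=\bar r_i-x_i^\top v$.

(a) With probability tending to one, all leverages are $O(1/n)$. Any $p+k$ LS residuals then have a bounded joint density given $X$.

If an admissible $\beta$ exists, some ordered tuple of $p+k$ LS residuals lies in a Minkowski sum of segments determined by its regressors. There are $p$ segments of length $O(\rho)$, $p+1$ of length $2s_1/n$, and one of length $2s_l/n$ for each $l\ge2$. The volume of this set is the sum of the absolute determinants of all choices of $p+k$ segments. By Hadamard's inequality, it is at most $C\rho^p\prod_l(s_l/n)$. Summing over at most $n^{p+k}$ tuples proves (a).

(b) We first work with $\varepsilon_i$ in place of $\bar r_i$. Form $p+k$ disjoint groups of size $\lfloor n/(2p+2k)\rfloor$ from the first $\lfloor n/2\rfloor$ observations. Choose sets $A_1,\dots,A_p$ of positive probability such that all matrices with $l$th row in $A_l$ have uniformly bounded inverses.

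Consider tuples with one observation from each group. Call a tuple successful if:

- for $l\le p$, its $l$th member has $x\in A_l$ and $|\varepsilon|\le c\rho$, where $c$ is so small that the exact fit $v$ to these $p$ points has $\|v\|\le\rho$;
- for $l\le k$, its $(p+l)$th member has $|\varepsilon-x^\top v|\le s_l/n$.

The expected number of successful tuples is of exact order $\mu$.

To bound the variance, take two tuples that share $a$ of their first $p$ members and the set $J\subseteq\{1,\dots,k\}$ of remaining positions. Condition on the first requirement for both tuples, and let $d$ be the distance between their exact fits. Then $P(d\le u)\le C(u/\rho)^{p-a}$, because $d\le u$ confines each unshared error of the second tuple to an interval of length $Cu$.

By A2, a shared member in position $p+l$ meets both of its requirements with probability at most $C(s_l/n)\min\{1,s_l/(nd)\}$. The contribution of all such pairs to the second moment, divided by $\mu^2$, is therefore at most
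$$C(n\rho)^{-a}\,E\prod_{l\in J}\min\{1/s_l,\ 1/(nd)\}.$$
Disjoint tuples are independent. If $J$ is empty and $a\ge1$, the bound is at most $C/(n\rho)$. If $J$ is nonempty, the event $nd\le1$ contributes at most $C/\mu$. The event $nd>1$ requires $a<p$, and it contributes at most $C\{P(d\le u)+1/(nu)\}\le C(n\rho)^{-1/2}$ for $u=\sqrt{\rho/n}$. By Chebyshev's inequality, the probability of no success is at most $C/\mu+o(1)$.

Finally, let $X_1$ consist of the first $\lfloor n/2\rfloor$ rows of $X$. Given $X$, the corresponding LS residuals have law $N(0,I-H)$, where $H=X_1(X^\top X)^{-1}X_1^\top$. Their density is at most $\det(I-H)^{-1/2}$ times the standard normal density. Moreover,
$$\det(I-H)=\det\{I_p-(X^\top X)^{-1}X_1^\top X_1\}\to2^{-p}$$
in probability. The bound on failure thus also holds for the LS residuals. For a successful tuple, $\bar\beta+v$ has the required properties. □

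*Proof of Theorem 3.2:* Divide the weights by $\hat\sigma^2$. Write $S=S_0+S_1$, where $S_0$ contains the first $i_0$ terms. By Lemma A.1(c), the cap is inactive in $S_1$ with probability tending to one. Lemma A.2 applies to $S_1$ with $\alpha=3/8$ and $\alpha_1=2\delta$, if we set $g_i=0$ and $f_i=-1$ for $i\le i_0$.

Since $S_0(b)\le Ci_0^3/n^2$ and $S_1(\hat\beta)\le S_1(b)+S_0(b)$, bound (7) gives $\|\hat\beta\|\le n^{-c}$ for some small $c>0$. Put $\kappa=\min(1/16,\delta)$. By (8), with probability tending to one, every $\beta^*$ with $\|\beta^*\|\le n^{-c}$ satisfies
$$\tfrac12D(\hat\beta)+S_0(\hat\beta)\le2D(\beta^*)+S_0(\beta^*)+n^{-\kappa}.\tag{10}$$

(iii) For capped weights, $S_0(\bar\beta)\prec i_0^3/n^2\le n^{-5/4}$. Take $\beta^*=\bar\beta$ in (10).

(i) For $p<i\le i_0$, the uncapped weight is of exact order $(i/n)^2/e_i^2$. Let $\tau_l=\min(1,ne_{p+l})$. For every fixed $k$ and $\eta>0$, with probability tending to one,
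$$\prod_{l\le k}\tau_l\ge n^{-p(1-\delta)-\eta}.\tag{11}$$
To see this, round each $\tau_l$ up to the finite grid $\{n^{-m\eta'}:0\le m\le\lceil(p+1)/\eta'\rceil\}$, and take $\rho=n^{-\delta+\eta'}$. If (11) fails, the rounded values have $\mu\le\max\{n^{-1},n^{-\eta+(k+p)\eta'}\}$. For small $\eta'$, Lemma B.1(a) excludes all these finitely many possibilities.

Take $k=4p$ and $\eta$ small. Then (11) implies $\tau_k^k\ge n^{-p}$, that is, $e_{5p}\ge n^{-5/4}$. By Lemma A.1(c), the terms of $S_0(\beta^*)$ with $i>5p$ have sum $\prec i_0^5n^{-4}n^{5/2}\le n^{-1/4}$.

It remains to choose $\beta^*$ so that its first $5p$ terms are small. Put
$$\Lambda=n^{3/2-\gamma}=n^{p(\gamma-\delta)},\qquad\rho=n^{-\gamma+2\eta}.$$
Let $s_l$ be $\min(1,\Lambda\tau_l)$ rounded up to the grid with $\eta'=\eta$. Then $\prod s_l\ge\min(1,\Lambda\prod\tau_l)$. By (11) and $\gamma\le1$, this gives $\mu\ge n^\eta$.

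Lemma B.1(b) holds simultaneously for the finitely many grid vectors with $\mu\ge n^\eta$. It supplies $\beta^*$ within distance $\rho$ of $\bar\beta$ such that
$$q_p(\beta^*)=0,\qquad q_{p+l}(\beta^*)/e_{p+l}\le s_l/\tau_l\le n^\eta\Lambda\quad(l\le4p).$$
The first $5p$ terms of $S_0(\beta^*)$ thus sum to at most $Cn^{-2+2\eta}\Lambda^2=Cn^{1-2\gamma+2\eta}$. Now (10) yields $D(\hat\beta)\prec n^{1-2\gamma}+n^{-\kappa}$, which proves (i).

(ii) Here $\delta<1/2$ and $\gamma\le1/2$. With probability tending to one, the set $\mathcal E$ in (2) lies between two balls around $\bar\beta$ with radii of order $n^{-\delta}$. By Lemma B.1 with $k=1$, $ne_{p+1}$ is of exact order $n^{-p(1-\delta)}$ in probability. Hence $w_{p+1}$ is of exact order $n^{2p(1-\delta)}$ in probability.

Bound (11) with $k=2$ now gives $1/\tau_2\prec1$. The terms of $S_0$ with $i\ge p+2$ therefore have sum $\prec i_0^5/n^2\le n^{-3/4}$.

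With probability arbitrarily close to one, Lemma B.1(b) supplies $\beta^*$ within $n^{-\gamma}$ of $\bar\beta$ such that $q_p(\beta^*)=0$ and $nq_{p+1}(\beta^*)\le Cn^{-p(1-\gamma)}$. Since $2p(\gamma-\delta)-2=1-2\gamma$, bound (10) gives
$$D(\hat\beta)+w_{p+1}q_{p+1}^2(\hat\beta)=O_p(n^{1-2\gamma}).$$
Thus $\hat\beta-\bar\beta=O_p(n^{-\gamma})$ and $nq_{p+1}(\hat\beta)=O_p(n^{-p(1-\gamma)})$.

For fixed $t,T>0$, Lemma B.1(a) yields
$$P(\|\hat\beta-\bar\beta\|\le tn^{-\gamma})\le P\{nq_{p+1}(\hat\beta)>Tn^{-p(1-\gamma)}\}+Ct^pT+o(1).$$
Choosing first $T$ large and then $t$ small proves the lower bound. □

## C Proof of the second-order result

Fix $K_0$ and let $\mathcal B=\{\beta:\|\beta\|\le(K_0+1)/\sqrt n\}$. Let $v_i(\beta)=x_l\operatorname{sign}r_l(\beta)$, where observation $l$ has the $i$th smallest absolute residual. Then $\nabla q_i=-v_i$ almost everywhere.

Denote by $P_\beta$ the law of the sample when the true parameter is $\beta$. Under $P_\beta$, the $v_i(\beta)$ are i.i.d., bounded, and symmetric. They have covariance $Q$ and are independent of the $q_i(\beta)$.

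**Lemma C.1** *Fix $0<\eta<1/40$. For deterministic $\beta,b\in\mathcal B$ with $\|b-\beta\|\ge n^{-1/2-\eta}$, it is overwhelming that*
$$\Big\|2\sum_i\{q_i(\beta)-q_i(b)\}v_i(\beta)-\sqrt{\log n}\,\psi(b-\beta)\Big\|\le C\eta\sqrt{\log n}.$$
*The probability bound is uniform in $\beta$ and $b$, and $C$ does not depend on $\eta$.*

*Proof:* The ratio $dP_0/dP_\beta$ has a bounded second moment, so overwhelming events transfer from $P_\beta$ to $P_0$. We may thus take $\beta=0$ and replace $b$ by $\Delta=b-\beta$.

Put $d_l=v_l^\top\Delta$ and $\ell=C\|\Delta\|$, where $C$ bounds $\|x_l\|$. The $q_i(\Delta)$ are the ordered values of $|a_l-d_l|$. Define
$$V(k)=\sum_{i\le k}v_i,\qquad Z(u)=N_\Delta(u)-N_0(u),\qquad Y(u)=V\{N_0(u)+Z(u)\}-V\{N_0(u)\}.$$
Writing differences as integrals of indicators gives
$$\sum_i\{a_i-q_i(\Delta)\}v_i=\int_0^\infty Y(u)\,du.\tag{12}$$
From now on we condition on $a=(a_1,\dots,a_n)$. By Markov's inequality, an overwhelming event is conditionally overwhelming for all $a$ in an overwhelming set.

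*Concentration.* Given $a$, the vector $Y(u)$ depends only on those $v_l$ with $|a_l-u|\le\ell$. By (5), it is overwhelming that $|Z(u)|\le n^{1/4+\eta}$ for all $u$. Hoeffding's inequality for increments of $V$ then gives $\|Y(u)\|\le n^{1/8+\eta}$ for all $u$. Since always $\|Y\|\le Cn$, truncating $Y$ at this level changes its mean negligibly.

Divide $[0,\log n]$ into intervals of length $3\ell$. The integrals of $Y$ over alternate intervals are independent. Their squared bounds sum to $O(\ell n^{1/4+2\eta}\log n)$, which is polynomially small. By Hoeffding's inequality, it is overwhelming that (12) is within distance one of its conditional mean.

*A formula for the mean.* The range $u\le\ell$ contributes $o(1)$. Fix $u>\ell$ and put $k=N_0(u)$. Let
$$\xi_l=I(d_l\ge a_l-u)\ \text{ for }l>k,\qquad\xi_l=I(d_l<a_l-u)\ \text{ for }l\le k.$$
These indicators are independent, $P(\xi_l=1)\le1/2$, and $Z=\sum_{l>k}\xi_l-\sum_{l\le k}\xi_l$. Let $Z_l$ be $Z$ with its $l$th term omitted. We have
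$$Y=\sum_{s\ge0}v_{k+s+1}I(Z>s)-\sum_{s\ge0}v_{k-s}I(Z<-s),$$
where indices outside $1,\dots,n$ are omitted. For $l>k$, $I(Z>s)=I(Z_l>s)+\xi_lI(Z_l=s)$, and the analogous identity holds for $l\le k$. Since $Ev_l=0$,
$$EY=\sum_{s\ge0}E(v_{k+s+1}\xi_{k+s+1})P(Z_{k+s+1}=s)-\sum_{s\ge0}E(v_{k-s}\xi_{k-s})P(Z_{k-s}=-s).\tag{13}$$
As $P(Z_l=s)\le2P(Z=s)$ for every integer $s$, we get $\|EY(u)\|\le C$ for all $u>\ell$.

*The central range.* Let $1\le u\le\{(1-4\eta)\log n\}^{1/2}$, and put $\nu=nm(u)\ell\ge cn^\eta$. By (3), every subinterval of $[u-\ell,u+\ell]$ of length $\theta\ell$, with $\theta\ge\nu^{-1/2}$, contains $\{1+o(1)\}\theta\nu$ of the $a_l$. By A2, $P(\xi_l=1)\ge1/4$ when $|a_l-u|\le c\ell$. Hence the characteristic functions of $Z$ and $Z_l$ are bounded in modulus by $e^{-c\nu t^2}$ on $[-\pi,\pi]$. Fourier inversion gives
$$P(Z=0)\le C\nu^{-1/2},\qquad|P(Z_l=s)-P(Z=s)|\le C\int|t|e^{-c\nu t^2}dt\le C/\nu.$$

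By (5), $|Z|\le\nu^{2/3}$ is overwhelming, so terms with $s>\nu^{2/3}$ contribute $o(1)$ to (13). In the other terms, $|a_l-u|=o(\ell)$. Assumption A2 then gives $E(v_l\xi_l)=\pm\psi(\Delta)/2+o(1)$, with the plus sign for $l>k$. Therefore, uniformly in this range,
$$EY(u)=\tfrac12\psi(\Delta)\{P(Z\ge0)+P(Z\le0)\}+o(1)=\tfrac12\psi(\Delta)+o(1).$$

*The other ranges.* Let $u_*=\{(1+\eta)\log n\}^{1/2}$. By (3),
$$\int_{u_*}^\infty\|Y(u)\|\,du\le C\ell\,\#\{l:a_l\ge u_*-\ell\}=o(1).$$
The remaining values of $u$ form a set of length at most $1+C\eta\sqrt{\log n}$, on which $EY$ is bounded. Integrating the mean completes the proof. □

*Proof of Theorem 4.1:* Since $K_0$ is arbitrary, we may work on the event that $\|b\|$ and $\|\bar\beta\|$ are at most $K_0/\sqrt n$. Divide the weights by $\hat\sigma^2$ again.

For either choice of weights, $S_0\prec n^{1/5-5/4}=n^{-21/20}$ on $\mathcal B$. By (10) with $\beta^*=\bar\beta$ and $\kappa=1/16$, with probability tending to one $\hat\beta$ belongs to
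$$\mathcal N=\{\beta:\|\beta-\bar\beta\|\le n^{-1/2-1/40}\}.$$
For $\beta\in\mathcal N$, write $\beta=\bar\beta+\theta\sqrt{\log n}/n$.

*Step 1: distance from the normal quantiles.* We claim that
$$\Gamma=\sup_{\beta\in\mathcal B}\sum_i\frac{\{z_i-q_i(\beta)\}^2}{\min(1,z_i)}=O_p(\log\log n).\tag{14}$$
This order is familiar from de Wet and Venter (1972). By Lemma A.1(a) and $z_i\ge ci/n$, we have $\sum(q_i-a_i)^2/\min(1,z_i)\prec n^{-1/2}$. It thus suffices to consider $\beta=0$.

The variables $T_i=-\log\{1-M(a_i)\}$ are exponential order statistics. With $\bar T_i=-\log(1-t_i)$, they satisfy $E(T_i-\bar T_i)^2\le Ci/(nj)$. The inverse of $-\log(1-M)$ is concave and vanishes at zero, so $|a_i-z_i|\le|T_i-\bar T_i|\,z_i/\bar T_i$. The expected $i$th term is therefore at most $C/n$ for $i\le n/2$, and at most $C/\{j\log(2n/j)\}$ otherwise. Summing gives (14).

*Step 2: decomposition of the criterion.* Define
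$$W(\beta)=\sum_i\{z_i-q_i(\beta)\}^2,\qquad\Pi(\beta,b)=\sum_i\{q_i(b)-q_i(\beta)\}^2.$$
The derivative in $q$ of $z^2q^2/e^2-q^2+2(z-q)^2-2(e-q)^2$ equals
$$2q(z-e)^2/e^2+4(z-e)(q-e)/e.$$
For $i>i_0$, Lemma A.1(c) bounds its absolute value by $C\{(z_i-e_i)^2+(z_i-q_i)^2\}/z_i$. All terms with $i\le i_0$ contribute $\prec n^{-21/20}$. Hence, uniformly on $\mathcal N$,
$$\begin{aligned}S(\beta)-S(\bar\beta)={}&D(\beta)-2\{W(\beta)-W(\bar\beta)\}+2\{\Pi(\beta,b)-\Pi(\bar\beta,b)\}\\&+O(\Gamma\|\beta-\bar\beta\|)+o_p(1/n).\end{aligned}\tag{15}$$

*Step 3: $W$ is negligible.* We have $\nabla W=2U$, where $U=\sum(z_i-q_i)v_i$. Restrict further to the event $\mathcal G$ on which $\Gamma\le\sqrt{\log n}$ and $q_i(\beta)\in[1/4,1]$ for all $\beta\in\mathcal B$ and $n/4\le i\le n/2$. Its probability tends to one.

Fix a deterministic $\beta\in\mathcal B$, a number $t\in[\sqrt{\log n},\sqrt n]$, and an integer $k>p$. On $\{\|\beta-\bar\beta\|\le t/n\}$, the ratio $dP_0/dP_\beta$ is bounded and $\|\sum q_iv_i\|\le Ct$.

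Under $P_\beta$, condition on the $q_i$ and split the indices into odd and even. Each half of $U$ has $k$th moment at most $C(\log n)^{k/4}$. Given that half, the other half of $\sum q_iv_i$ falls in any prescribed ball of radius $Ct$ with probability at most $C(t/\sqrt n)^p$. This follows from the inequality of Esseen (1966),
$$\sup_yP(\|Z-y\|\le t)\le Ct^p\int_{\|s\|\le1/t}|Ee^{\mathrm is^\top Z}|\,ds,$$
because the relevant characteristic function is at most $e^{-cn\|s\|^2}$ near zero. Consequently,
$$E\big\{\|U(\beta)\|^k;\ \|\beta-\bar\beta\|\le t/n,\ \mathcal G\big\}\le C(\log n)^{k/4}(t/\sqrt n)^p.$$

Integrate over $\mathcal B$, whose volume is $Cn^{-p/2}$. On our event, the average of $\|U\|^k$ over the ball of radius $t/n$ around $\bar\beta$ then has expectation at most $C(\log n)^{k/4}$. By Morrey's inequality, the oscillation of $W$ on that ball is at most $Ct/n$ times the $k$th root of this average. For any $\eta>0$, the oscillation thus exceeds $\eta t^2/n$ with probability at most $C\{(\log n)^{1/4}/(\eta t)\}^k$.

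The sum of these probabilities over $t=2^l\sqrt{\log n}\le\sqrt n$, $l\ge0$, tends to zero. Therefore, uniformly on $\mathcal N$,
$$W(\beta)-W(\bar\beta)=o_p(1)(1+\|\theta\|^2)\log n/n.\tag{16}$$

*Step 4: $\Pi$ is locally linear.* Lemma C.1 estimates $-\nabla_\beta\Pi$. Fix $b$ and a segment in $\mathcal B$ at distance at least $n^{-1/2-\eta}$ from $b$. By Fubini's theorem and Markov's inequality, it is overwhelming that the estimate holds on all but a fraction $n^{-5}$ of the segment. On the exceptional part, the gradient is $O(n)$. We can therefore integrate the estimate along the segment.

Since $\Pi$ has Lipschitz constant $O(n)$, a net argument makes the integrated estimate uniform in the endpoints and in $b$. By the assumption on $b$, the direction of $b-\beta$ approaches that of $b-\bar\beta$ uniformly on $\mathcal N$. Letting $\eta\downarrow0$ gives
$$\Pi(\beta,b)-\Pi(\bar\beta,b)=\{-\theta^\top\psi(b-\bar\beta)+o_p(1)(1+\|\theta\|)\}\log n/n.\tag{17}$$

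Combining (14)–(17), we obtain, uniformly on $\mathcal N$,
$$\frac n{\log n}\{S(\beta)-S(\bar\beta)\}=\theta^\top Q\theta-2\theta^\top\psi(b-\bar\beta)+o_p(1)(1+\|\theta\|^2).$$
Since $Q$ is positive definite and $\psi$ is bounded, every minimizer satisfies $\theta=Q^{-1}\psi(b-\bar\beta)+o_p(1)$. □
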